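# Fiducial free-knot splines with too many knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized fiducial distribution for a Gaussian free-knot spline of fixed degree $p\ge1$ when the fixed number of fitted knots exceeds the number in the true spline. Its behavior depends at first order on the choice of Jacobian. For the average of absolute minors, under regular or random designs with density bounded above and below, we obtain an explicit limit in total variation. The fitted knots stay apart, the true knots are located at rate $n^{-1/2}$, and the superfluous knots have a random density. For the Euclidean Jacobian, under designs with spacings of order $1/n$, the knots escape to the boundary or merge. Once there are enough of them they condense into spikes of $p+2$ knots, and an integer program gives the exact exponent of the normalizing constant. If there is one true knot then, up to logarithms, the nearest fitted knot lies at distance $n^{-1/(2p+1)}$ when the number fitted is a multiple of $p+2$, and within $n^{-1/2}$ when it is one more than a multiple.

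**AMS 2000 subject classifications:** Primary 62F12, 62A01; secondary 62J02, 41A15.

**Keywords and phrases:** free-knot splines, generalized fiducial inference, Bernstein–von Mises theorem, overfitting, Jeffreys prior.

## 1. Introduction

An analyst who uses a spline to locate a threshold seldom knows how many knots the regression function has. Fitting too few biases the answer, so a natural precaution is to fit a few more than seem necessary. The spare knots are then not identified. They may lie anywhere with coefficient zero, or they may share the work of a true knot. We ask where a fiducial distribution puts them, and whether they harm inference about the knots that are really there.

The fiducial solution for free-knot splines is due to Sonderegger and Hannig [11], who prove asymptotic normality for degree $p\ge4$. Borgert and Hannig [1] extend this to $p\ge1$. Both assume that the number of knots is correct, and [1] keeps the knots separated and their coefficients bounded away from zero. In this regular setting the Jacobian acts as a smooth prior and does not affect the limit.

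Several related facts are known outside fiducial inference. Likelihood ratios in segmented regression are nonstandard when a knot is absent [3], and least squares knots tend to coalesce [7]. Shen, Han and Han [10] show that the minimax squared error for free-knot splines changes from order $\log\log n$ to order $\log n$ at $p+2$ knots, the least number that can form a spike. For overfitted mixtures, Rousseau and Mengersen [8] show that the prior decides whether extra components empty or merge. A fiducial distribution has no prior to tune, but it does involve a choice of norm, and we show that this choice is decisive.

In Section 2 we find the limit of the overfitted fiducial distribution for the Jacobian of [11]. In Section 3 we show that the Euclidean Jacobian of [6] behaves very differently. Section 4 contains concluding remarks, and the proofs are in the appendices.

### 1.1. The two fiducial distributions

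We fit the model $y_i=g_\theta(x_i)+\sigma\epsilon_i$, with independent standard normal errors and

$$g_\theta(x)=\sum_{j=0}^p\alpha_jx^j+\sum_{k=1}^\kappa\alpha_{p+k}(x-t_k)_+^p .$$

Here $p,\kappa\ge1$ are fixed, and $\theta=(\alpha,t)$ has dimension $d=p+1+2\kappa$. The only restriction on $\theta$ is $0<t_1<\dots<t_\kappa<1$. We identify a function with its vector of values at the design points and write $\|\cdot\|$ for the Euclidean norm.

Let $X(t)$ be the $n\times d$ matrix with columns $x^j$, $(x-t_k)_+^p$ and $(x-t_k)_+^{p-1}$, where $0^0=0$. The gradient $A=A(\theta)$ of $g_\theta$ is $X(t)$ with its last $\kappa$ columns multiplied by $-p\alpha_{p+k}$. The generalized fiducial density [5, 6] is proportional to

$$\sigma^{-n-1}\exp\{-\|y-g_\theta\|^2/2\sigma^2\}\,D([A,\,y-g_\theta]).$$

For an $n\times m$ matrix $M$, the two standard choices of $D$ are

$$D_\infty(M)=\binom nm^{-1}\sum_{|S|=m}|\det M_S|,\qquad D_2(M)=\det(M^TM/n)^{1/2},$$

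where $M_S$ consists of the rows in $S$. They arise from the supremum and Euclidean norms respectively [6]. The first is the averaged Jacobian of [11], with singular subsets contributing zero.

The data are generated from a spline

$$g_0(x)=P_0(x)+\sum_{j=1}^{\kappa_0}\beta_j(x-\tau_j)_+^p,$$

where $\deg P_0\le p$, every $\beta_j\neq0$, and $0<\tau_1<\dots<\tau_{\kappa_0}<1$. We assume $0\le\kappa_0\le\kappa$ and put $r=\kappa-\kappa_0$. After rescaling $y$, the true value of $\sigma$ is 1, although the procedure does not know this.

Given $\theta$, the fiducial law of $\|y-g_\theta\|^2/\sigma^2$ is $\chi^2_n$, so we study only $\theta$. Its density is the normalized integrand of

$$Z=\int\left(\frac{\|\epsilon\|}{\|y-g_\theta\|}\right)^{n}D([A,\,y-g_\theta])\,d\theta. \tag{1}$$

We write $Z_\infty$ and $Z_2$ for the two versions. The factor $\|\epsilon\|^n$ does not depend on $\theta$ or $\kappa$.

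## 2. The limit under the averaged Jacobian

We condition on the design $0<x_1<\dots<x_n<1$, which may change with $n$, and use the following assumptions for large $n$.

**(A1)** $\max_i|x_i-Q(i/n)|\to0$, where $Q$ is the quantile function of a law $\nu$ on $[0,1]$ with density bounded away from $0$ and $\infty$.

**(A2)** Every interval $I\subset[0,1]$ of length at least $\lambda_n=n^{-5/6}$ contains between $cn|I|$ and $Cn|I|$ design points.

**(A3)** All gaps between consecutive points of $0,x_1,\dots,x_n,1$ lie in $[c/n,C/n]$.

Assumption A3 implies A2. The design $x_i=Q(i/(n+1))$ satisfies all three. An ordered independent sample from $\nu$ satisfies A1 and A2 almost surely, by the Glivenko–Cantelli theorem and Chernoff's bound.

We next introduce local coordinates. Suppose that each $\tau_j$ has a unique nearest fitted knot $t_j'$, with coefficient $\beta_j'$, and that these knots are distinct. The other knots form a point $s$ of

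$$\Omega=\{0<s_1<\dots<s_r<1:\ s_i\ne\tau_j\text{ for all }i,j\}.$$

Let $h\in\mathbb R^{d-r}$ be $\sqrt n$ times the vector consisting of the errors in the polynomial coefficients, the differences $\beta_j'-\beta_j$, the differences $t_j'-\tau_j$, and the coefficients of the knots $s_i$. Call its last $r$ entries $h^*_1,\dots,h^*_r$. Let $\phi_s(x)$ be the corresponding vector of functions

$$x^j,\qquad (x-\tau_j)_+^p,\qquad -p\beta_j(x-\tau_j)_+^{p-1},\qquad (x-s_i)_+^p.$$

We realize the errors as $\epsilon_i=\sqrt n\{W(i/n)-W((i-1)/n)\}$ for a Brownian motion $W$, and put

$$U(s)=\int_0^1\phi_s(Q(u))\,dW(u),\qquad I(s)=\int\phi_s\phi_s^T\,d\nu .$$

Finally, let $w(s)=E\det(X^TX)^{1/2}$, where $X$ is the matrix $X(t)$ for the knots $\tau\cup s$ at $d+1$ independent points drawn from $\nu$. The functions defining its columns are linearly independent, so $w(s)>0$. Define

$$q(s,h)=w(s)\prod_{i=1}^r|h_i^*|\;\exp\{h^TU(s)-\tfrac12h^TI(s)h\}.$$

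**Theorem 1.** *Assume A1–A2 and use $D_\infty$. Let $\pi_n$ be the fiducial density of $(s,h)$ on the set where these coordinates are defined. Then $0<\int q<\infty$ almost surely, and in probability*

$$\int_{\Omega\times\mathbb R^{d-r}}\Big|\pi_n-\frac q{\int q}\Big|\to0,\qquad n^{d/2}Z_\infty\to c_0\int q,\qquad c_0=\sqrt{2/\pi}\;p^\kappa\prod_j|\beta_j|.$$

The proof is in Appendix B. The limit is a probability density, so no mass is lost to coalescing knots or to the boundary. Each true knot is matched by one fitted knot within $O(n^{-1/2})$, and the remaining coefficients are $O(n^{-1/2})$. When $r=0$ we obtain the usual normal limit, without the restrictions on the parameter space imposed in [1].

For $r=1$, integrating out $h$ shows that the spare knot has limiting density proportional to

$$\frac{w(s)}{v(s)}\Big[2+\sqrt{2\pi}\,G(s)\{2\Phi(G(s))-1\}e^{G(s)^2/2}\Big].$$

Here $v(s)$ is the squared $L^2(\nu)$ norm of the residual of $(x-s)_+^p$ after projection on the other entries of $\phi_s$. The standard normal variable $G(s)$ is the integral of the normalized residual, composed with $Q$, against $dW$.

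## 3. Condensation under the Euclidean Jacobian

### 3.1. Counting spikes

A B-spline on $p+2$ knots can be concentrated on a few observations. There are about $n$ places to put such a spike, and $D_2$ gives each of them as much mass as it gives all the separated configurations together. A spike therefore gains a factor $n$ and uses $p+2$ spare knots.

There is also a cheaper kind of spike. The polynomials on the two sides of a spike may differ arbitrarily, so a spike can do the work of a true knot from a distance of up to

$$\zeta_n=n^{-1/(2p+1)}.$$

This uses only $p+1$ spare knots and gains $n\zeta_n=n^\omega$, where $\omega=2p/(2p+1)$. These counts suggest the exponent

$$\gamma=\max\{a+\omega b:\ a,b\in\mathbb Z_{\ge0},\ (p+2)a+(p+1)b\le r,\ b\le\kappa_0\}. \tag{2}$$

Call $t$ *$\eta$-separated* if all gaps of $0,t_1,\dots,t_\kappa,1$ exceed $\eta$.

**Theorem 2.** *Assume A3 and use $D_2$. There is a constant $K$ for which the following hold.*

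*(i) With probability tending to one, $(\log n)^{-1}\le n^{d/2-\gamma}Z_2\le(\log n)^K$.*

*(ii) The fiducial probability of the following event tends to one in probability. For some maximizer $(a,b)$ of (2), the fitted knots include $a+b$ disjoint groups of $p+2$ knots, each of diameter at most $(\log n)^K/n$. If moreover $(p+2)a+(p+1)b=r$, then exactly $b$ true knots have their nearest fitted knot at a distance in*

$$[\zeta_n(\log n)^{-K},\ \zeta_n\log n], \tag{3}$$

*and every other true knot has a fitted knot within $n^{-1/2}(\log n)^K$.*

*(iii) If $r\ge1$, then for every $\eta>0$ the fiducial probability that $t$ is $\eta$-separated tends to zero in probability.*

The proof is in Appendix C. The equality in (ii) always holds when $b\ge1$, since otherwise $(a+1,b-1)$ would improve on $(a,b)$.

The proof works with the Jeffreys posterior for known variance, so the theorem holds for that posterior too. For analytic models with compact parameter space, the Jeffreys prior gives a marginal likelihood exponent of at least $d/2$ [13, Chapter 7]. Here the exponent is $d/2-\gamma$.

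### 3.2. A single true knot

**Corollary 3.** *Assume A3, use $D_2$, and let $\kappa_0=1$. The following hold with fiducial probability tending to one in probability. If $\kappa\equiv0\pmod{p+2}$, the distance from $\tau_1$ to the nearest fitted knot lies in the interval (3). If $\kappa\equiv1\pmod{p+2}$, this distance is at most $n^{-1/2}(\log n)^K$.*

*Proof.* For $\kappa=(p+2)m$ the unique maximizer of (2) is $(m-1,1)$. For $\kappa=(p+2)m+1$ it is $(m,0)$. Both use all $r$ spare knots, so Theorem 2(ii) applies. □

Consider a hockey-stick function fitted by linear splines. Up to logarithms, the Euclidean fiducial distribution misses the bend by $n^{-1/3}$ when $3,6,9,\dots$ knots are fitted. It finds the bend within $n^{-1/2}$ when $4,7,10,\dots$ are fitted. Under the averaged Jacobian the rate is $n^{-1/2}$ for every $\kappa$.

## 4. Conclusions

The two Jacobians are interchangeable to first order in the regular problem, but not when the number of knots is too large. A minor is nonzero only if its observations interlace the knots. A spike therefore needs several of the selected observations to fall close together, and this rarely happens in the average defining $D_\infty$. The Euclidean Jacobian has no such protection.

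Our results also bear on the penalty for model selection raised in [11]. With the normalizations above and $\kappa_0\ge1$, the ratio of the normalizing constants for $\kappa$ and $\kappa_0$ knots is of order $n^{-r}$ for $D_\infty$. For $D_2$ it is $n^{-r+\gamma}$, up to logarithms.

Theorem 2 does not cover independently sampled designs, and its logarithmic powers are not sharp. It also does not determine the rate at the true knots when the maximizer of (2) leaves knots unused. We make no claim about frequentist coverage in the overfitted model.

## Appendix A: Preliminary results

Throughout, $n$ is large and A2 holds. The constants $c,C>0$ may depend on $p$, $\kappa$, $g_0$ and the design constants. We call the points of $T=\{0,\tau_1,\dots,\tau_{\kappa_0},1\}$ *anchors*, and discard the null set on which a fitted knot is a design point or an anchor. Put

$$f=f_\theta=g_\theta-g_0,\qquad \Lambda_\theta=\exp\{\langle\epsilon,f\rangle-\|f\|^2/2\}.$$

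Since $E\Lambda_\theta=1$, the expected integral of $\Lambda_\theta$ against a nonrandom measure is the mass of that measure. We use this first moment bound, familiar from [4, 8], repeatedly.

### A.1. Facts about splines

By Markov's inequality for derivatives, a polynomial $P$ of degree at most $p$ is at least half its maximum modulus over an interval $I$ on some subinterval of length $|I|/4p^2$. Hence

$$\sup_I|P|^2\le\frac{C}{n|I|}\sum_{x_i\in I}P(x_i)^2 \tag{4}$$

whenever $|I|\ge4p^2\lambda_n$. Under A3 it suffices that $|I|\ge K_0/n$, for a constant $K_0$.

The first lemma is the necessity half of the Schoenberg–Whitney condition [9] for double knots.

**Lemma 1.** *If the rows of $X(t)$ at $z_1<\dots<z_d$ form a nonsingular matrix, then $z_{2k}<t_k<z_{2k+p}$ for all $k$. In particular, any $m$ consecutive knots enclose at least $2m-1-p$ of the $z_i$.*

*Proof.* The $2(\kappa-k+1)$ columns belonging to $t_k,\dots,t_\kappa$ vanish to the left of $t_k$. At least that many $z_i$ therefore lie to its right, which gives $t_k<z_{2k+p}$. Modulo polynomials, $(x-t)_+^j$ equals $\pm(t-x)_+^j$. The same argument thus puts at least $2k$ points to the left of $t_k$. □

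When these inequalities hold we say that $t$ *interlaces* $z$. We write $x_S$ for the design points indexed by a set $S$ of size $d$.

**Lemma 2.** *For every Borel set $E$,*

$$\int_E|\det A_S|\,d\theta\le C\,\mathrm{Leb}\{f_\theta(x_S):\theta\in E,\ t\text{ interlaces }x_S\}.$$

*Proof.* There are at most $(d+1)^\kappa$ arrangements of $t$ relative to $x_S$. On each, $\theta\mapsto f_\theta(x_S)$ is a polynomial map of degree at most $p+1$. By Bézout's theorem, a point has at most $(p+1)^d$ preimages at which the derivative is nonsingular. Apply the change of variables formula and Lemma 1. □

**Lemma 3.** *Let $F=P+\sum_ja_j(x-s_j)_+^p$, with distinct knots and $\deg P\le p$. Suppose that the window $J=(x_0-\rho,x_0+\rho)\subset(0,1)$ contains at most $p+1$ knots. Let $M$ be the supremum of $|F|$ over the knot-free open subintervals of $J$ of length $\rho/(p+2)$.*

*(a) $|F(x_0)|\le CM$.*

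*(b) If $x_0=s_k$, and $w_1,\dots,w_p\in\bar J$ include all other knots in $J$, then $|a_k|\prod_j|w_j-x_0|\le CM\rho^0$.*

*Proof.* Both statements are invariant under rescaling, so take $x_0=0$ and $\rho=1$. Each half of $J$ contains one of the subintervals. The polynomial pieces $P_-$ and $P_+$ on these have coefficients bounded by $CM$. Their difference is $\sum' a_j(x-s_j)^p$, where the sum runs over the knots between the two subintervals. Comparing coefficients gives

$$\Big|\sum{}'a_jR(s_j)\Big|\le CM$$

for every polynomial $R$ of degree at most $p$ with bounded coefficients.

For (b), take $R(s)=\prod_j(s-w_j)$. For (a), let $R$ interpolate $(-s)_+^p$ at these knots. Its Newton coefficients are bounded, because $(-s)_+^p$ has a Lipschitz derivative of order $p-1$. Then $F(0)=P_-(0)+\sum'a_jR(s_j)$. □

In Lemma 3 we always have $M\le C\rho^{-1/2}\|F\|_{L^2[0,1]}$. By (4), we also have $M\le C(n\rho)^{-1/2}\|F\|$ when $\rho\ge C\lambda_n$.

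**Lemma 4.** *Fix $\eta>0$. If $t$ is $\eta$-separated and $\|f\|\le\log n$, then for large $n$ the local coordinates are defined, $s$ lies in a compact subset of $\Omega$ depending only on $\eta$, and*

$$|h|+\sqrt n\sup|f|\le C_\eta\|f\|.$$

*Proof.* We may assume that $\eta$ is smaller than all gaps of $T$. Pair each true knot with the fitted knot within $\eta/3$ of it, if there is one. Apart from the intervals inside pairs, the knot intervals of $f$ have length at least $\eta/3$. By (4), the pieces on these intervals have coefficients $O(\|f\|/\sqrt n)$, and so do their successive differences.

An unpaired true knot would give the difference $-\beta_j(x-\tau_j)^p$, which is impossible. A pair gives $\beta_j'(x-t_j')^p-\beta_j(x-\tau_j)^p$, whose two leading coefficients bound $\beta_j'-\beta_j$ and $t_j'-\tau_j$. The first piece and the differences across the unpaired fitted knots bound the rest of $h$. Finally, $\sqrt n\sup|f|\le C|h|$. □

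### A.2. Reduction to a Gaussian likelihood ratio

For $H\ge1$, let $\mathcal F(H)$ consist of the piecewise polynomials $F$ of degree at most $p$, with at most $\kappa+\kappa_0$ breakpoints, such that $\|F\|\le1$ and $\sqrt n\max_i|F(x_i)|\le H$.

These piecewise polynomials lie in a VC-subgraph class of fixed index. The $\delta$-covering number of $\mathcal F(H)$ is therefore at most $(CH/\delta)^C$ for $\delta\le1$ [12, Theorem 2.6.7]. Dudley's entropy bound [12, Corollary 2.2.8] gives

$$E\sup_{F\in\mathcal F(H)}\langle\epsilon,F\rangle\le C\sqrt{\log 2H}. \tag{5}$$

**Lemma 5.** *With probability tending to one, the following hold for both choices of $D$.*

*(a) The set $\|f\|>\log n$ contributes at most $e^{-c\log^2n}$ to (1), and also to $\int\Lambda_\theta D(A)\,d\theta$.*

*(b) Uniformly on $\|f\|\le\log n$, the first factor in (1) is $(1+o(1))\Lambda_\theta$, and*

$$D_\infty([A,y-g_\theta])\le CD_\infty(A),\qquad D_2([A,y-g_\theta])=(1+o(1))D_2(A).$$

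*Proof.* By (5), we may assume that $\langle\epsilon,F\rangle\le\frac14\log n$ on $\mathcal F(\sqrt n)$. We may also assume that $|\|\epsilon\|^2/n-1|\le n^{-1/3}$.

For any vector $v$ we have $D([A,v])\le Cn^{-1/2}\|v\|D(A)$. For $D_\infty$ this follows by expanding each minor along its last column. For $D_2$ it follows from

$$D_2([A,v])=n^{-1/2}\,\mathrm{dist}(v,\mathrm{col}\,A)\,D_2(A).$$

The projection of $\epsilon$ on $\mathrm{col}\,A$ has norm at most $\frac14\log n$, so the statements about $D$ in (b) follow. The statement about the first factor follows by expanding

$$-\frac n2\log\Big(1+\frac{\|f\|^2-2\langle\epsilon,f\rangle}{\|\epsilon\|^2}\Big).$$

If $\|f\|>\log n$, then $\|\epsilon-f\|^2\ge\|\epsilon\|^2+\|f\|^2/2$. Both integrands in (a) are then at most $C(1+\|f\|^2/4n)^{-(n-1)/2}D(A)$. Since $D(A)\le\sum_S|\det A_S|$, Lemma 2 gives $\int_{\|f\|\le R}D(A)\,d\theta\le Cn^dR^d$. Summing over dyadic shells in $\|f\|$ proves (a). □

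## Appendix B: Proof of Theorem 1

Let $\mu_S(d\theta)=n^{d/2}|\det A_S|\,d\theta$, and let $\mu$ be the average of $\mu_S$ over $|S|=d$. By Lemma 5, we may bound contributions to $n^{d/2}Z_\infty$ by integrating $C\Lambda_\theta$ against $\mu$ on $\|f\|\le\log n$.

### B.1. The mass of a ball

For $z=x_S$, let $\Delta$ range over the gaps between consecutive points of $z\cup T$, counted with multiplicity. Put

$$\Psi(z)=\prod_\Delta(\Delta\vee\lambda_n)^{-4/5},\qquad \delta(z)=\min_\Delta(\Delta\vee\lambda_n).$$

Suppose that $t$ interlaces $z$. Let $\rho_i$ be the smaller of the distances from $z_i$ to $T$ and to its third nearest neighbor in $z$. The window of radius $\rho_i$ about $z_i$ contains no true knot. It contains at most $p+1$ fitted knots, since $p+2$ would enclose at least four points of $z$. Lemma 3(a) gives

$$\sqrt n|f(z_i)|\le C(\rho_i\vee\lambda_n)^{-3/5}\|f\|.$$

When $\rho_i\le C\lambda_n$ this bound is trivial, because $\lambda_n^{-3/5}=\sqrt n$.

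For $\rho>0$, link consecutive points of $z\cup T$ whose gap is at most $\rho$. A chain containing an anchor and $m$ points of $z$ has at least $m$ links. A chain without an anchor contains a point with $\rho_i\le\rho$ only if $m\ge4$, and it then has $m-1\ge3m/4$ links. Hence $\#\{i:\rho_i\le\rho\}\le\frac43\#\{\Delta\le\rho\}$. Integrating against $d\rho/\rho$ over $[\lambda_n,1]$ gives $\prod_i(\rho_i\vee\lambda_n)^{-3/5}\le\Psi(z)$. By Lemma 2,

$$\mu_S\{\|f\|\le R\}\le CR^d\,\Psi(x_S). \tag{6}$$

Partition $[0,1]$ into equal cells of length between $\lambda_n$ and $2\lambda_n$. Moving the $z_i$ within their cells changes $\prod(\Delta\vee\lambda_n)^{-9/10}$ by a bounded factor. By A2, the average of this product over $S$ is therefore at most $C\int_{[0,1]^d}\prod\Delta^{-9/10}dz$. This is a finite sum of convergent Dirichlet integrals. Consequently, for all $\delta_0>0$,

$$\operatorname{avg}_S\Psi(x_S)\le C,\qquad \operatorname{avg}_S\Psi(x_S)1\{\delta(x_S)\le\delta_0\}\le C\delta_0^{1/10}. \tag{7}$$

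If $t$ interlaces $z$, we also have

$$\sqrt n\max_i|f(x_i)|\le C\delta(z)^{-3/5}\|f\|. \tag{8}$$

This is trivial when $\delta=\delta(z)\le C\lambda_n$. Otherwise a window of radius $\delta/2$ contains at most one point of $z\cup T$. It thus contains at most $p$ fitted knots and one true knot, and Lemma 3(a) applies. Near the end points we use (4), since $f$ has no knots within $\delta$ of them.

### B.2. Large values of $\|f\|$

Consider a shell $R<\|f\|\le2R$, with $R$ a power of two. By (6) and (7), the subsets with $\delta(x_S)\le e^{-R}$ contribute at most $CR^de^{-R/10}$ to the expectation of $\int\Lambda_\theta\,d\mu$ over the shell.

For the other subsets, (8) shows that $f/\|f\|\in\mathcal F(Ce^R)$ holds $\mu_S$-almost everywhere. By (5), the supremum of $\langle\epsilon,F\rangle$ over this class is at most $R/4$, except with probability $CR^{-1/2}$. In that case $\Lambda_\theta\le e^{-R^2/4}$, and these subsets contribute at most $CR^de^{-R^2/4}$.

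All three bounds are summable over dyadic $R$. Thus $\int_{\|f\|>M}\Lambda_\theta\,d\mu\to0$ in probability as $M\to\infty$, uniformly in large $n$. Together with (6) and (7), this also shows that $n^{d/2}Z_\infty=O_P(1)$.

### B.3. Knots that are not separated

We show that, for fixed $M$,

$$\lim_{\eta\to0}\limsup_n\mu\{\|f\|\le M,\ t\text{ is not }\eta\text{-separated}\}=0. \tag{9}$$

By (6) and (7), we may restrict attention to subsets with $\delta(x_S)\ge\delta_0$, for a fixed $\delta_0>0$. Take any sequence of such subsets along which $n\to\infty$, and let $\eta_n\to0$. Passing to a subsequence, $x_S$ converges to a vector $z$ of distinct points, none of them an anchor. Let

$$E_n=\{\sqrt nf_\theta(x_S):\ \|f_\theta\|\le M,\ t\text{ interlaces }x_S,\ t\text{ is not }\eta_n\text{-separated}\}.$$

By Lemma 2 it suffices to show that $\mathrm{Leb}(E_n)\to0$. These sets are uniformly bounded by (8), so it suffices to show that $\limsup E_n$ is a null set.

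Let $v$ belong to infinitely many $E_n$. Along a subsequence, the corresponding knots converge to distinct points $c_1,\dots,c_l$ with multiplicities $m_1,\dots,m_l$. Interlacing keeps the knots away from 0 and 1, so two of them must merge and $l\le\kappa-1$.

By (4), the pieces of $\sqrt nf$ between consecutive points of $\{c_i\}\cup T$ are bounded. We may assume that they converge to the pieces of a function $F$. Every $\tau_j$ is one of the $c_i$, since otherwise the difference of the pieces across $\tau_j$ would be the unbounded polynomial $-\sqrt n\beta_j(x-\tau_j)^p$.

Let $m_i'=m_i+1$ if $c_i$ is a true knot, and $m_i'=m_i$ otherwise. The difference of the pieces across $c_i$ is a combination of $m_i'$ polynomials $(x-s)^p$ whose centers $s$ tend to $c_i$. Taking divided differences in $s$ shows that its limit lies in the span of

$$(x-c_i)^{p-j},\qquad 0\le j<\min(m_i',p+1).$$

Hence $F$ is described by at most $p+1+\kappa+\kappa_0$ linear parameters and $l-\kappa_0$ free locations. This makes at most $d-1$ parameters in all.

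We have $v_k=F(z_k)$ unless $z_k$ equals some $c_i$. In that case we regard $v_k$ as a free parameter. The location $c_i$, which is not a true knot, is then fixed, so the count is unchanged. Thus $v$ lies in a fixed finite union of polynomial images of $\mathbb R^{d-1}$. This union is null, which proves (9).

### B.4. The local limit

Let $\mathcal K\subset\Omega\times\mathbb R^{d-r}$ be compact. For large $n$, each $(s,h)\in\mathcal K$ is the coordinate vector of exactly one $\theta$, and $d\theta=n^{-(d-r)/2}ds\,dh$. By Lemma 5, the integrand of $n^{d/2}Z_\infty$ in these coordinates is $1+o(1)$ times

$$p^\kappa\prod_j|\beta_j'|\prod_i|h_i^*|\;\Lambda_\theta\,D_\infty([X(t),\epsilon-f]). \tag{10}$$

Fix $(s,h)$. By A1, $\sqrt nf(x_{\lceil nu\rceil})\to h^T\phi_s(Q(u))$ boundedly for almost every $u$. Therefore

$$\Lambda_\theta\to\exp\{h^TU(s)-\tfrac12h^TI(s)h\}\quad\text{in }L^2(P).$$

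Removing $f$ changes the last factor of (10) by $O(n^{-1/2})$. What remains has variance $O(1/n)$, because minors on disjoint subsets are independent. Its mean is $\sqrt{2/\pi}$ times the average of $\det(X_S^TX_S)^{1/2}$ over $|S|=d+1$. By A1, this mean tends to $\sqrt{2/\pi}\,w(s)$.

The second moments of both random factors are bounded on $\mathcal K$. The Cauchy–Schwarz inequality and dominated convergence now show that (10) tends to $c_0q$ in $L^1(\mathcal K)$, in probability.

By B.2, (9), the first moment bound and Lemma 4, the contribution to $n^{d/2}Z_\infty$ from outside a sufficiently large $\mathcal K$ is arbitrarily small in probability, uniformly in large $n$. Since $n^{d/2}Z_\infty=O_P(1)$, the variables $\int_{\mathcal K}q$ are tight uniformly in $\mathcal K$. Monotone convergence gives $\int q<\infty$ almost surely, and $q$ is positive almost everywhere. Letting $\mathcal K$ increase proves both limits. □

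## Appendix C: Proof of Theorem 2

Let $B=B(t)$ consist of the first $p+1+\kappa$ columns of $X=X(t)$, and put

$$V(d\theta)=\det(A^TA)^{1/2}d\theta=p^\kappa\prod_k|\alpha_{p+k}|\det(X^TX)^{1/2}d\theta .$$

By Lemma 5, it suffices to study $\Lambda_\theta V(d\theta)$ on $\|f\|\le\log n$. Its total mass is $(1+o(1))n^{d/2}Z_2$, up to a negligible remainder.

Call $t$ *admissible* if $X(t)$ has full column rank and $\|f\|\le\log n$ for some $\alpha$. Other values of $t$ carry no mass. By Lemma 1 and A3, any $p+1$ admissible knots span a length of at least $c/n$, and every knot is at least $c/n$ from the boundary.

We use the following standard facts [2, Chapters IX and XIII]. The B-spline on nodes $w_0\le\dots\le w_{p+1}$ is the divided difference

$$(w_{p+1}-w_0)[w_0,\dots,w_{p+1}](\cdot-x)_+^p.$$

It takes values in $[0,1]$ and vanishes outside $[w_0,w_{p+1}]$. It is jointly continuous in $x$ and the nodes when at most $p$ nodes coincide. The B-splines of an extended knot sequence form a basis of the spline space. Their collocation matrix at increasing points is nonsingular if the $j$th point is interior to the support of the $j$th B-spline [9].

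### C.1. Comparing the discrete and continuous norms

**Lemma 6.** *If $X(t)$ has full column rank, then $\|f\|_{L^2[0,1]}\le Cn^{-1/2}(1+\|f\|)$.*

*Proof.* Consider the points of $[0,1]$ within $K_0/n$ of a fitted or true knot. Off this set, (4) gives the required bound. Let $J$ be one of its components, so that $|J|\le C/n$. On $J$, the function $g_0$ is within $Cn^{-p}$ of a polynomial $P$ of degree at most $p$. It therefore suffices to prove

$$\sup_J|G|\le C\max_{x_i\in J}|G(x_i)|,\qquad G=g_\theta-P. \tag{11}$$

Let $s_1<\dots<s_m$ be the fitted knots in $J$. If $m=0$, then (11) follows from (4), so assume $m\ge1$.

Take a combination of the polynomial columns and the $2m$ columns of these knots that vanishes at all design points in $J$. Each end of $J$ is either an end of $[0,1]$ or is flanked inside $J$ by a knot-free interval of length $K_0/n$. By (4), the combination vanishes on these flanks, and hence outside $J$. It is therefore zero, since $X$ has full rank. Lemma 1 now gives design points $z_1<\dots<z_{p+1+2m}$ in $J$ with $z_{2k}<s_k<z_{2k+p}$.

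Translate $J$ and rescale it by $n$, so that it lies in $[0,C]$. The pair $(z,s)$ then belongs to the compact set on which the gaps of $z$ are at least $c$, the sequence $s$ is nondecreasing, and $z_{2k}\le s_k\le z_{2k+p}$. On this set at most $p$ knots coincide.

Add $p+1$ fixed simple knots on each side of $[0,C]$, and put $z_j'=z_{\min(2j-1,\,j+m)}$ for $1\le j\le p+1+m$. These points increase and satisfy $z_k'<s_k<z_{k+p+1}'$. The B-spline collocation matrix at $z'$ is thus nonsingular and continuous on the compact set, so its inverse is bounded. This bounds the B-spline coefficients of $G$ and proves (11). □

### C.2. An upper bound for the volume

Fix an admissible $t$. Let $\xi_k$ be the distance from the column $(x-t_k)_+^{p-1}$ to $\mathrm{col}\,B$, and let $\bar\alpha_k$ be the supremum of $|\alpha_{p+k}|$ subject to $\|f\|\le\log n$.

Hadamard's inequality gives $\det(X^TX)^{1/2}\le\det(B^TB)^{1/2}\prod_k\xi_k$. The set of $\alpha$ with $\|f\|\le\log n$ has measure at most $(\log n)^C\det(B^TB)^{-1/2}$. Hence the restriction of $V$ to this set has $t$-marginal density at most

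$$(\log n)^C\prod_k\xi_k\bar\alpha_k. \tag{12}$$

Fix $k$. Let $e_1\le e_2\le\dots$ be the distances from $t_k$ to the other fitted knots and to 0 and 1, with each end point counted $p+1$ times. Then $e_p\ge c/n$. Let $e_1'\le e_2'\le\dots$ be the same list with the true knots included. Let $u$ be the distance to the nearest true knot, with $u=1$ if there is none.

Form the B-spline whose nodes are $t_k$ twice and the $p$ points at distances $e_1,\dots,e_p$. Its norm is at most $C(ne_p)^{1/2}$. Modulo $\mathrm{col}\,B$, it is a multiple of $(x-t_k)_+^{p-1}$ by a factor whose modulus is of order $1/(e_1\cdots e_{p-1})$. Next apply Lemma 3(b) to $f$ with $\rho=e_{p+1}'$, and use Lemma 6. These two steps give

$$\xi_k\le Cn^{1/2}e_1\cdots e_{p-1}e_p^{1/2},\qquad \bar\alpha_k\le\frac{Cn^{-1/2}\log n}{e_1'\cdots e_p'\,(e_{p+1}')^{1/2}}.$$

All true knots but the nearest are at distance at least $c$, so omitting them changes each $e_j'$ by a bounded factor. Considering in turn the cases $u<e_p$, $e_p\le u<e_{p+1}$ and $u\ge e_{p+1}$, we obtain

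$$\xi_k\bar\alpha_k\le C\log n\,\{(e_p\wedge u)(e_{p+1}\wedge u)\}^{-1/2}.$$

Applying Lemma 3(b) instead to $g_\theta$, whose $L^2$ norm is bounded, gives $\xi_k\bar\alpha_k\le Cn^{1/2}/e_p\le Cn^{3/2}$. Together these yield

$$\xi_k\bar\alpha_k\le\frac{C\log n}{(\ell_k\ell_k')^{1/2}},\qquad \ell_k=(e_p\wedge u)\vee n^{-2},\quad \ell_k'=(e_{p+1}\wedge u)\vee n^{-2}. \tag{13}$$

At scale $\rho$, link consecutive points of $t\cup T$ whose gap is at most $\rho$. Call the resulting chains *clusters*, and call a cluster *free* if it contains no anchor. Let $N(\rho)$ be the number of free clusters with at least $p+2$ knots, and put

$$H(t)=\int_{n^{-2}}^1N(\rho)\,\frac{d\rho}\rho .$$

**Lemma 7.** *For every real $L$, $\;V\{\|f\|\le\log n,\ H(t)\le L\}\le(\log n)^Ce^L$.*

*Proof.* Classify $t$ by its arrangement relative to $T$ and by the dyadic size of $\Delta\vee n^{-2}$ for every gap $\Delta$ of $t\cup T$. There are at most $(\log n)^C$ classes. Within a class, each $\ell_k$ and $\ell_k'$ is constant up to a bounded factor. In each relevant class, choose an admissible representative with $H\le L$.

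Between each two consecutive anchors, discard one largest gap of the representative. The $\kappa$ retained gaps serve as coordinates for $t$, with unit Jacobian. The class therefore has measure at most $C\prod(\Delta\vee n^{-2})$, the product being over retained gaps. The number of retained gaps exceeding $\rho$ equals the number $F(\rho)$ of free clusters.

By (12) and (13), the class has volume at most $(\log n)^C$ times

$$\exp\int_{n^{-2}}^1\Big[\tfrac12\#\{k:\ell_k\le\rho\}+\tfrac12\#\{k:\ell_k'\le\rho\}-\kappa+F(\rho)\Big]\frac{d\rho}\rho .$$

We split the bracket among the clusters. A cluster with an anchor and $m$ fitted knots contributes at most $m-m=0$. In a free cluster of $m$ knots, $\ell_k\le\rho$ requires $m\ge p+1$, and $\ell_k'\le\rho$ requires $m\ge p+2$. Its contribution is therefore at most

$$\begin{cases}1-m\le0,&m\le p,\\ (p+1)/2-p\le0,&m=p+1,\\ 1,&m\ge p+2.\end{cases}$$

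The bracket is thus at most $N(\rho)$, and the lemma follows. □

We now bound $H$. Put $\zeta'=\zeta_n\log n$. If $f$ has no other knot within a distance $\rho\le c$ of $\tau_j$, then Lemmas 3(b) and 6 give

$$|\beta_j|\rho^{p+1/2}\le Cn^{-1/2}\log n.$$

Hence, for admissible $t$, every true knot has a fitted knot within $\zeta'$.

Let $m_j\ge1$ count the fitted knots in the cluster of $\tau_j$ at scale $\zeta'$. These clusters are distinct for large $n$. Let $m_0$ count the remaining knots, and put $q_j=\lfloor m_j/(p+2)\rfloor$. Then $N\le\bar N$, where

$$\bar N(\rho)=\begin{cases}0,&\rho<c/n,\\ q_0+\sum_{j\ge1}q_j,&c/n\le\rho<\zeta',\\ q_0,&\rho\ge\zeta'.\end{cases}$$

Let $b=\#\{j\ge1:q_j\ge1\}$ and $a=\sum_{j\ge0}q_j-b$. Each of the other $\kappa_0-b$ true knots uses at least one fitted knot, so

$$(p+2)(a+b)\le\kappa-(\kappa_0-b). \tag{14}$$

This says that $(a,b)$ is feasible in (2). Therefore

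$$H(t)\le\int_{n^{-2}}^1\bar N\,\frac{d\rho}\rho\le\Big(q_0+\omega\sum_{j\ge1}q_j\Big)\log n+C\log\log n, \tag{15}$$

$$q_0+\omega\sum_{j\ge1}q_j\le a+\omega b\le\gamma. \tag{16}$$

Lemma 7 and the first moment bound now prove the upper bound in (i).

### C.3. A lower bound for the volume

Let $(a,b)$ maximize (2), and let $r'=r-(p+2)a-(p+1)b$. By a *spike* we now mean $p+2$ knots with consecutive gaps in $[K_0/n,2K_0/n]$. Consider the configurations consisting of the following:

- $a$ spikes, each starting in its own fixed interval;
- a spike starting in $[\tau_j,\tau_j+\zeta_n]$ for each $j\le b$;
- a lone knot within $n^{-1/2}$ of $\tau_j$ for each $j>b$;
- $r'$ further knots, each in its own fixed interval, except that if $r'\ge1$ the last is at $1-u$ with $K_0/n\le u\le c$.

The fixed intervals are closed and disjoint, and they avoid $T$ and $[1-2c,1]$.

For each such $t$ there is $g^*\in\mathrm{col}\,B$ with $\|g^*-g_0\|\le C$. For $j>b$, move $\tau_j$ to its lone knot. For $j\le b$, replace $(x-\tau_j)_+^p$ by $\sum_{i=0}^pL_i(\tau_j)(x-s_i)_+^p$, where $s_0,\dots,s_p$ are knots of the spike and the $L_i$ are their Lagrange polynomials. The error vanishes to the left of $\tau_j$ and to the right of the spike. In between it is at most $C\zeta_n^p$, because $|L_i(\tau_j)|\le C(n\zeta_n)^p$. Its squared norm is at most $Cn\zeta_n^{2p+1}=C$.

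Let $E_n$ consist of these configurations, together with the $\alpha$ for which $\|g_\theta-g^*\|\le1$. Let $\rho_k$ be the distance from $t_k$ to the nearest other fitted knot or end point.

Adding a combination of the other columns of $X$ to $(x-t_k)_+^{p-1}$ leaves a jump of $(p-1)!$ in the derivative of order $p-1$ at $t_k$. By (4), the result has norm at least $cn^{1/2}\rho_k^{p-1/2}$. Hence

$$\det(X^TX)^{1/2}\ge c\det(B^TB)^{1/2}\prod_kn^{1/2}\rho_k^{p-1/2}.$$

Let $\tilde\alpha_k$ be the maximum of $|\alpha_{p+k}|$ on the ball $\|g_\theta-g^*\|\le1$. An affine function is below $\eta$ times its maximum modulus on at most a fraction $C\eta$ of a ball. Choosing $\eta$ small gives

$$\det(B^TB)^{1/2}\int_{\|g_\theta-g^*\|\le1}\prod_k|\alpha_{p+k}|\,d\alpha\ge c\prod_k\tilde\alpha_k .$$

For a lone knot, $\tilde\alpha_k\ge|\beta_j|$. For every other knot, $\tilde\alpha_k\ge cn^{-1/2}\rho_k^{-p-1/2}$. To see this, perturb $g^*$ by the normalized B-spline of the spike if $t_k$ is in a spike, and by the normalized function $(x-t_k)_+^p$ otherwise.

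The $t$-marginal density of $V$ on $E_n$ is thus at least a constant times a product with a factor $\sqrt n$ for each lone knot and $1/\rho_k$ for each other knot. On integration, a spike contributes $n^{p+2}n^{-(p+1)}$ times the length of its starting interval. A lone knot, or a further knot in a fixed interval, contributes a constant. The knot near the boundary contributes a multiple of $\log n$. Therefore

$$V(E_n)\ge cn^\gamma(\log n)^{1\{r'\ge1\}}.$$

On $E_n$ we have $\|f\|\le C$. Let $\bar f$ be the nonrandom $V$-average of $f$ over $E_n$. Jensen's inequality, as in [4, Lemma 8.1], gives

$$\int_{E_n}\Lambda_\theta\,dV\ge V(E_n)e^{\langle\epsilon,\bar f\rangle-C}\ge V(E_n)e^{-O_P(1)}. \tag{17}$$

This completes the proof of (i).

### C.4. The location of the knots

By Lemma 7, the first moment bound and (17), there is a constant $K_1$ such that, with fiducial probability tending to one, $\|f\|\le\log n$ and

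$$H(t)\ge\gamma\log n-K_1\log\log n .$$

Fix such a $t$. The left side of (16) takes finitely many values, so for large $n$ inequality (15) forces equality throughout (16). Thus the pair $(a,b)$ defined in C.2 is a maximizer. Since $\omega<1$, we also have $q_j\le1$ for $j\ge1$, and $q_0=a$.

Moreover, the set on which $N<\bar N$ has $d\rho/\rho$-measure at most $C\log\log n$. For a constant $K_2$, we can therefore find scales

$$\rho_1\in\Big[\frac cn,\frac{(\log n)^{K_2}}n\Big],\qquad \rho_2\in\big[\zeta'(\log n)^{-K_2},\zeta'\big),\qquad \rho_3\in\big[(\log n)^{-K_2},1\big]$$

at which $N=\bar N$. At scale $\rho_1$ there are $a+b$ clusters of at least $p+2$ knots, each of diameter at most $\kappa\rho_1$. This proves the first assertion of (ii).

Now suppose that $(p+2)a+(p+1)b=r$. Then (14) is an equality. Hence $m_0=(p+2)a$, while $m_j=p+2$ for $b$ of the true knots and $m_j=1$ for the others.

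If $m_j=p+2$, the equality $N(\rho_2)=a+b$ forces these knots to form a free cluster at scale $\rho_2$. The fitted knot nearest to $\tau_j$ is then at a distance between $\rho_2$ and $\zeta'$, which gives (3).

The equality $N(\rho_3)=a$ forces all $m_0$ remaining knots to be farther than $\rho_3$ from every true knot. If $m_j=1$, the window of radius $\rho=\rho_3\wedge c$ about $\tau_j$ therefore contains only one fitted knot $t_j'$. Apply Lemma 3(b) with $w_1=t_j'$ and the other $w_i$ at an end of the window. With Lemma 6, this gives

$$|\beta_j|\,|t_j'-\tau_j|\,\rho^{p-1}\le C\rho^{-1/2}n^{-1/2}\log n .$$

This proves (ii).

For (iii), consider the $\eta$-separated configurations with $\|f\|\le\log n$. By Lemma 4 and (5), on this set

$$\Lambda_\theta\le\exp\{O_P(1)\|f\|-\|f\|^2/2\}$$

uniformly. For $1\le R\le\log n$, Lemma 4 also shows that the part with $\|f\|\le R$ has Lebesgue measure at most $C_\eta(R/\sqrt n)^{d-r}$. On that part, $\det(A^TA)^{1/2}\le C_\eta n^{d/2}(R/\sqrt n)^r$. Its volume is therefore at most $C_\eta R^d$, and the integral of $\Lambda_\theta$ against $V$ over the separated configurations is $O_P(1)$.

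If $r\ge1$, then either $\gamma>0$ or $r'\ge1$, so $V(E_n)\to\infty$. Comparison with (17) proves (iii). □
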